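\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,mdframed}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\freq}{\mathrm{freq}}
\newcommand{\hist}{\mathrm{hist}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\eps}{\varepsilon}

\title{Shuffled Histograms with Optimal Error and\\
a Number of Messages Logarithmic in the Domain Size}
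\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcer and Cheu gave an $(\eps,\delta)$-differentially private shuffled protocol for $d$-bin histograms with error $O(\log(1/\delta)/(\eps^2n))$, in which each of the $n$ users sends up to $d+1$ messages. They asked whether fewer messages can give similar accuracy. We attain the optimal central-model error $O(\log(1/\delta)/(\eps n))$ with $\tilde O(\eps n\log d)$ messages per user. The protocol has one round and uses neither public randomness nor computational assumptions. We also prove that the dependence on $d$ is optimal: error $T/n$ requires $\Omega(\log d/(T\log T))$ messages per user on large domains. When users send only $m$ messages and the domain is large enough, we show that the optimal error is $\Theta(\log d/(mn\log\log d))$.
\end{abstract}

\section{Introduction}
In the \emph{central model} of differential privacy, a curator who holds the data of $n$ users can estimate every bin of a histogram with error $O(\log(1/\delta)/(\eps n))$, however many bins there are \cite{BNS16}. This matters when the bins are URLs, documents, or other long strings. The \emph{shuffled model} \cite{BEM+17,CSU+19} replaces the curator by a channel that permutes the users' messages. Balcer and Cheu \cite{BC20} showed that error independent of the number of bins $d$ is possible here too.

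Their protocol has every user send noise for every bin, so its communication is exponential in the length of a user's input. Later histogram protocols need only a constant number of messages \cite{CZ22,LWY22}, but their error grows with $\log d$. We study what lies between these results:
\begin{quote}
\begin{center}
\textit{How many messages does a shuffled protocol need to match a central histogram?\\
How accurate can it be with only a few?}
\end{center}
\end{quote}

\subsection{Our Results}
Error refers to \emph{simultaneous error}, the largest error in any bin's normalized count. In this introduction $\eps\le1$ and $\delta\le1/(4n)$, and $\tilde O$ hides factors polynomial in $\log(1/\delta)$. It hides no dependence on $d$. Section \ref{sec:hist} contains our main result.

\begin{thm}[Informal]\label{thm:main-informal}
For every $d$, there is an $(\eps,\delta)$-differentially private shuffled protocol whose error is $O(\log(1/\delta)/(\eps n))$ with probability $1-\delta$, and in which each user sends $\tilde O(\eps n\log d)$ messages. For any larger error $\alpha\le 1$, $\tilde O(\log d/\alpha)$ messages suffice.
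\end{thm}

Relative to the main theorem of \cite{BC20}, the error falls by a factor of $1/\eps$, and the dependence of the message complexity on the domain falls from $d$ to $\log d$. This answers the question posed after Theorem 3.2 of that paper. For $d\ge1/\delta$ the error is optimal even for a curator. All but three of a user's messages have $O(\log(1/\delta)+\log\log d)$ bits.

Section \ref{sec:lower} shows that the factor $\log d$ is necessary, however long the messages are.

\begin{thm}[Informal]\label{thm:lower-informal}
Let $d\ge4n^2$ and $2\le T<n/2$. An $(\eps,\delta)$-differentially private shuffled protocol with error $T/n$ and $m\ge1$ messages per user must have $m\,T\log T=\Omega(\log d)$.
\end{thm}

Thus, for fixed $n,\eps,\delta$ at which the error in Theorem \ref{thm:main-informal} is below $1/2$, that error takes $\Theta(\log d)$ messages per user. The lower bound is also tight when there are few messages, and there it is tight in all parameters.

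\begin{thm}[Informal]\label{thm:few-informal}
Let $m\ge2$, $n\ge\log d$, and $m^2\log(1/\delta)/\eps^2\le(\log d)^{0.99}$. Then the optimal error with $m$ messages per user is $\Theta\big(\frac{\log d}{mn\log\log d}\big)$.
\end{thm}

Theorem \ref{thm:main-informal} has three limitations. First, we do not know whether the factor $\eps n$ is necessary in general; Section \ref{sec:roadblock} gives a lower bound for protocols of our type. Second, privacy relies on all $n$ users following the protocol. This is the definition used in \cite{BC20}, but their protocol also tolerates a constant fraction of dropouts and ours does not. Third, our analyzer uses exhaustive search. It can be made polynomial-time at the cost of another factor of $n$ in communication.

\subsection{Related Work}
Table \ref{tab:results} lists the known bounds. Many protocols improve on \cite{BC20} when $d$ is polynomial in $n$ \cite{GGK+21,GKMP20,CZ22,LWY22}, but their error bounds all grow with $d$. Sketches have also been studied under secure aggregation \cite{COCB23}. A summed sketch is small, but it is not by itself private against the server that sees it, and adding Gaussian noise to it gives error that grows with $d$.

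\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\caption{Histograms with constant success probability. For the earlier shuffled protocols we assume $n=\Omega(\log(1/\delta)/\eps^2)$.}
\label{tab:results}
\centering\small
\begin{tabular}{cccc}
Model & $n\times$ Error & Messages per User & Source\\ \hline
\textrm{Shuffled} & $O\big(\frac1{\eps^2}\log\frac1\delta\big)$ & $d+1$ & \cite{BC20}\\
 & $O\big(\frac1\eps\log d\big)$ & $1+\tilde O(d/(\eps^2n))$ expected & \cite{GKMP20}\\
 & $O\big(\log d+\frac1\eps\sqrt{\log d\log(1/\delta)}\big)$ & $O(1)$ & \cite{CZ22,LWY22}\\
 & $O\big(\frac1\eps\log\frac1\delta\big)$ & generic compiler & \cite{BEGI25}\\
 & $O\big(\frac1\eps\log\frac1\delta\big)$ & $\tilde O(\eps n\log d)$ & Theorem \ref{thm:hist}\\
 & $\Theta\big(\frac{\log d}{m\log\log d}\big)$ & $m$, as in Theorem \ref{thm:few-informal} & Corollary \ref{coro:few}\\ \hline
Central & $\Theta\big(\frac1\eps\min(\log d,\log\frac1\delta)\big)$ & N/A & see \cite{Vad17}
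\end{tabular}
\end{table}

The closest recent result is that of Bitansky, Erabelli, Garg, and Ishai \cite{BEGI25}. They show that every function can be computed in the shuffled model with statistical security, by constructing the additive randomized encodings defined in \cite{HIKR23}. Central accuracy with unrestricted communication therefore follows from their work. Their encodings are efficient for $\mathrm{NC}^1$ and $\mathrm{NL}$, so one can expect them to give histograms at a cost that is some polynomial in $n$ and $\log d$. Our contribution is a direct protocol whose message complexity is linear in $\log d$ and nearly linear in $\eps n$, together with the lower bounds. Other approaches rely on computational assumptions \cite{HIKR23,WSAZ26}, and threshold reporting systems such as STAR also use a second server \cite{DSQ+22,EHB+26}.

We use several known ideas. Secure summation by shuffling is due to Ishai, Kushilevitz, Ostrovsky, and Sahai \cite{IKOS06}. The privacy of sampling followed by thresholding is from \cite{LQS12,BC22}. Our frequency estimator is a variant of that of Luo, Wang, and Yi \cite{LWY22}, analyzed with the clone argument of \cite{FMT21}. The new component is the thresholding protocol of Section \ref{sec:thr}. It draws on Kissner and Song's use of random polynomials with prescribed roots \cite{KS05} and on the use of rank as a capped counter in \cite{HIKR23}.

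Earlier lower bounds for protocols with few messages undo the shuffle at a cost of about $\log n$ bits per message \cite{CSU+19,BHNS20,CGKM21}. Our proof follows the same outline, but it undoes only part of the shuffle and pays $\log T$ bits per message. This saving is what makes Theorem \ref{thm:few-informal} tight.

\section{Preliminaries}
A dataset is a vector $\vec x=(x_1,\dots,x_n)$ with one row per user, and \emph{neighboring} datasets differ in one row. We assume $n,d\ge2$.

\begin{defn}[Differential Privacy \cite{DMNS06}]
An algorithm $\cM$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\cM(\vec x)\in S]\le e^\eps\Pr[\cM(\vec x\,')\in S]+\delta$ for all neighboring $\vec x,\vec x\,'$ and all events $S$.
\end{defn}

\begin{defn}[Shuffled Model \cite{BEM+17,CSU+19}]
A \emph{shuffled protocol} is a pair $\cP=(\cR,\cA)$, which may depend on $n$. Each user independently applies the randomizer $\cR$ to their row and obtains finitely many messages from a countable set. The \emph{transcript} is the multiset of all these messages (equivalently, a list of them in uniformly random order). The analyzer $\cA$ maps the transcript to an output. The protocol is $(\eps,\delta)$-differentially private if the map from datasets to transcripts is.
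\end{defn}

For $x\in[d]=\{1,\dots,d\}$, let $n_x$ be the number of rows equal to $x$ and let $c_x=n_x/n$.

\begin{defn}
A protocol with output $(\tc_x)_{x\in[d]}$ has \emph{$(\alpha,\beta)$-simultaneous accuracy} if, on every dataset in $[d]^n$, $\Pr[\max_x|\tc_x-c_x|>\alpha]\le\beta$.
\end{defn}

Given $\delta,\beta\in(0,1]$, we write
\[
L=\lceil\log_2(16n/(\delta\beta))\rceil\quad\text{and}\quad\eta=2^{-L},\qquad\text{so that}\quad n\eta\le\delta\beta/16 .
\]
Note that $L=O(\log(1/\delta))$ if $\delta\le n^{-\Omega(1)}$ and $\beta\ge\delta^{O(1)}$. Two distributions are \emph{$\xi$-close} if their total variation distance is at most $\xi$. Entropy and mutual information are in nats. Along with the usual Chernoff bounds, we use the following form for a binomial variable $Z$ with mean $\mu$:
\begin{equation}\label{eq:tail}
\Pr[Z\ge t]\le(e\mu/t)^t\quad\text{for }t>0,\qquad\text{which is at most $2^{-t}$ if $t\ge6\mu$.}
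\end{equation}

The next two lemmas are known. Appendix \ref{apdx} proves them with the constants we use.

\begin{lem}[Secure Summation \cite{IKOS06}]\label{lem:ikos}
Let $G$ be a finite abelian group. Each of $k\ge1$ users splits an input $a_i\in G$ into $s$ \emph{shares} that are uniform subject to summing to $a_i$, and the $ks$ shares are shuffled. Any two input vectors with the same sum give transcripts that are $k\sqrt{2|G|/2^s}$-close.
\end{lem}

For $\vec x\in([d]\cup\{\bot\})^n$, call $x\in[d]$ \emph{heavy} if $n_x\ge\tau$, and let $\thr_\tau(\vec x)=\{(x,n_x):x\text{ is heavy}\}$.

\begin{lem}[Sample and Threshold \cite{LQS12,BC22}]\label{lem:sample}
Let $p\le1/12$ and $\tau\ge1$. The algorithm that independently keeps each row with probability $p$, replaces the other rows by $\bot$, and applies $\thr_\tau$ is $(14p,2^{-\tau})$-differentially private.
\end{lem}

\section{The Power of Polynomials for Histograms}\label{sec:hist}
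Shuffled protocols can already estimate any one bin with few messages and with error independent of $d$. The dependence on $d$ comes from the empty bins, some of which look full by chance. We therefore look for a private list that contains every frequent value and no absent value. Only the listed bins then need estimates.

By Lemma \ref{lem:sample}, it is enough to compute $\thr_\tau$ on a sample while revealing nothing else. We first give a protocol for that task, then one for estimating frequencies, and then combine them.

\subsection{A Protocol That Reveals Only Heavy Values}\label{sec:thr}
In $\cP^\thr$ (Figure \ref{fig:thr}), user $i$ chooses a random vector $u_i\in\F^N$, where $N=n-\tau+1$, and a random polynomial $y_i$ that vanishes at $x_i$. The analyzer learns the unordered vectors and, by secure summation, the vector of polynomials
\[
Y(t)=\sum_{i=1}^nu_i\,y_i(t).
\]
At the point $t=x$, the users who hold $x$ contribute nothing and each other user contributes a random multiple of their vector. If $x$ is heavy, there are fewer than $N$ other users, so $Y(x)$ lies in a proper subspace and the analyzer can detect this. Otherwise the other users' vectors span $\F^N$ and $Y(x)$ is uniform. In this way one polynomial supplies a user's noise for all $d$ bins. We make $u_i$ sparse so that each user takes part in only $O(L)$ of the $N$ sums.

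The parameters are integers $2\le\tau\le n$ and $1\le D\le n+1$. Set
\[
N=n-\tau+1,\qquad b=\lceil\log_2(dn^\tau/\eta)\rceil,\qquad\sigma=\lceil\log_2(n^2Db/\eta)\rceil .
\]
Let $\F$ be the field of size $q=2^b$ and identify $[d]$ with a subset of $\F$. Let $\F[t]_{<D}$ be the space of polynomials of degree less than $D$. We write its elements as strings of $Db$ bits, so that addition is bitwise XOR. A polynomial $y\in\F[t]_{<D}$ is \emph{admissible} for an input $x\in[d]$ if $y(x)=0$. Every element of $\F[t]_{<D}$ is admissible for the input $\bot$.

\begin{figure}[ht]
\caption{The protocol $\cP^\thr$}\label{fig:thr}
\begin{mdframed}
\textbf{Randomizer} $\cR^\thr(x\in[d]\cup\{\bot\})$\textbf{:}
\begin{enumerate}
\item Draw $8L$ positions from $[N]$, uniformly and with replacement. Let $u\in\F^N$ have independent uniform entries at those positions and zeros elsewhere. Send the list of nonzero entries of $u$, with their positions, as one message.
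\item Draw $y$ uniformly from the polynomials admissible for $x$.
\item For each $j$ with $u[j]\ne0$, cut $u[j]\cdot y$ into blocks of $\sigma$ bits, padding the last with zeros. Split the $\ell$-th block into $3\sigma+1$ shares over $\mathbb Z_2^\sigma$, and send each share with the label $(j,\ell)$.
\end{enumerate}
\textbf{Analyzer} $\cA^\thr$\textbf{:}
\begin{enumerate}
\item Add the shares under each label to obtain $Y\in(\F[t]_{<D})^N$.
\item Report each $x\in[d]$ for which $Y(x)$ lies in the span of some $n-\tau$ of the $n$ received vectors.
\end{enumerate}
\end{mdframed}
\end{figure}

\begin{thm}\label{thm:thr}
There is a randomized map $\Sim$, depending only on the parameters, such that the following hold for every $\vec x\in([d]\cup\{\bot\})^n$ that contains fewer than $D$ distinct elements of $[d]$.
\begin{enumerate}[label=\roman*.]
\item The transcript of $\cP^\thr$ is $3\eta$-close to $\Sim(\thr_\tau(\vec x))$.
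\item With probability at least $1-3\eta$, the analyzer reports exactly the heavy values.
\item Each user sends one message of $O(Lb)$ bits and $O(LDb)$ messages of $O(L+\log\log d)$ bits. This part holds on every input.
\end{enumerate}
\end{thm}

The proof uses two claims. For $x\in\F$, define $U_x=\spn\{u_i:x_i\ne x\}$. Let $E$ be the event that $U_x=\F^N$ for every $x\in\F$ that is not heavy. This event depends only on $\vec u=(u_1,\dots,u_n)$. Since $q>n$, some element of $\F$ is held by nobody, so $E$ implies that $u_1,\dots,u_n$ span $\F^N$.

\begin{clm}\label{clm:span}
$\Pr[E]\ge1-2\eta$.
\end{clm}
\begin{proof}
Fix any $N$ users and join each to the positions that they drew. If this bipartite graph has no perfect matching, Hall's theorem gives $a$ users and $a'$ positions with no edge between them, where $a,a'\ge1$ and $a+a'=N+1$. Let $j=\min(a,a')$. For given $a$, there are $\binom Nj\binom N{j-1}\le N^{2j}$ choices of the two sets. Each choice has no edge with probability $(1-a'/N)^{8La}\le e^{-8Laa'/N}\le e^{-4Lj}$. Since $N^2e^{-4L}\le\eta^3$, a perfect matching exists except with probability $2\sum_{j\ge1}\eta^{3j}\le4\eta^3$.

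Given a graph with a perfect matching, the determinant of the $N$ vectors is a nonzero polynomial of degree $N$ in their random entries. By the Schwartz--Zippel lemma, it vanishes with probability at most $N/q$.

As $x$ ranges over the values that are not heavy, there are at most $n+1$ distinct sets $\{i:x_i\ne x\}$, and each contains at least $N$ users. Hence $E$ fails with probability at most $(n+1)(4\eta^3+N/q)\le2\eta$. Here we used $(n+1)N\le n^2\le\eta q$.
\end{proof}

The second claim shows that the values of $Y$ at different points obey no further constraint that could reveal a rare value.

\begin{clm}\label{clm:uniform}
Conditioned on any $\vec u$ that satisfies $E$, the sum $Y$ is uniform over the vector space
\[
W=\{Z\in(\F[t]_{<D})^N:\ Z(x)\in U_x\text{ for every heavy }x\}.
\]
\end{clm}
\begin{proof}
The tuple $(y_1,\dots,y_n)$ is uniform over a vector space and $Y$ is a linear function of it. So $Y$ is uniform over the image of this function. The image lies in $W$, because $y_i(x)=0$ whenever $x_i=x$.

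For the reverse inclusion, take $Z\in W$. Let $X$ be the set of elements of $[d]$ that occur in $\vec x$. By $E$, we have $Z(x)\in U_x$ for all $x\in X$, heavy or not. For $x\in X$, let $\ell_x\in\F[t]_{<D}$ be the Lagrange polynomial that is $1$ at $x$ and $0$ on $X\setminus\{x\}$. Then
\[
Z=\sum_{x\in X}Z(x)\,\ell_x+Z_0,
\]
where each coordinate of $Z_0$ vanishes on $X$. We check that every term lies in the image.

The vector $Z(x)$ is a linear combination of the $u_i$ with $x_i\ne x$, and $\ell_x$ is admissible for all of those users. Thus $Z(x)\ell_x$ is in the image. The $j$-th coordinate $Z_0[j]$ is admissible for every user, and the $j$-th standard basis vector $e_j$ is a linear combination of $u_1,\dots,u_n$. Thus $e_jZ_0[j]$ is in the image for each $j$, and so is $Z_0$.
\end{proof}

\begin{proof}[Proof of Part \textit{i}]
First fix all the $u_i$ and $y_i$. The shares labeled $(j,\ell)$ come from the users with $u_i[j]\ne0$, and they sum to the $\ell$-th block of $Y[j]$. For every label in use, give that whole sum to one of these users and give zero to the others. There are at most $nDb$ labels. By Lemma \ref{lem:ikos}, this changes the transcript by at most $nDb\cdot n2^{-\sigma}\le\eta$ in total variation. The modified transcript can be generated from $Y$ and the multiset $\{u_1,\dots,u_n\}$ alone.

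Next replace $Y$ by a uniform element $\tilde Y$ of $W$, a space that is defined for every $\vec u$. By Claims \ref{clm:span} and \ref{clm:uniform}, the pairs $(\vec u,Y)$ and $(\vec u,\tilde Y)$ are $2\eta$-close.

The law of $(\vec u,\tilde Y)$ depends only on which users hold which heavy values. The $u_i$ are independent and identically distributed, so permuting the users does not change the law of $(\{u_1,\dots,u_n\},\tilde Y)$. That law is therefore determined by $\thr_\tau(\vec x)$. The map $\Sim$ samples from it and generates the modified transcript.
\end{proof}

\begin{proof}[Proof of Part \textit{ii}]
If $x$ is heavy, then $Y(x)\in U_x$ and at most $n-\tau$ users have $x_i\ne x$, so $x$ is reported.

Now condition on a $\vec u$ that satisfies $E$, and take $x\in[d]$ that is not heavy. Some polynomial in $\F[t]_{<D}$ is $1$ at $x$ and $0$ at every heavy value. Its product with any vector of $\F^N$ lies in $W$, so evaluation at $x$ maps $W$ onto $\F^N$. By Claim \ref{clm:uniform}, $Y(x)$ is uniform in $\F^N$. The analyzer tests $\binom n\tau$ subspaces, each of dimension at most $N-1$, and so reports $x$ with probability at most $n^\tau/q\le\eta/d$. A union bound over $x$ and Claim \ref{clm:span} finish the proof.
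\end{proof}

\begin{proof}[Proof of Part \textit{iii}]
The vector $u$ has at most $8L$ nonzero entries. There are at most $8L\lceil Db/\sigma\rceil(3\sigma+1)$ shares, each of $O(\sigma)$ bits including its label. Finally, $\sigma=O(L+\log\log d)$ and $\sigma=O(b)$.
\end{proof}

\paragraph{A polynomial-time analyzer.}
Suppose each user repeats Steps 2 and 3 independently $N$ times, with the same $u$, separate labels, and $\sigma$ increased by $\lceil\log_2n\rceil$. The analyzer obtains an $N\times N$ polynomial matrix $\mathbf Y(t)$ whose columns, given $\vec u$, are independent copies of $Y$. It reports the roots of $\det\mathbf Y(t)$ in $[d]$, or nothing if the determinant is the zero polynomial. The proof of Part \textit{i} applies column by column. Every heavy value is a root. Given $E$, the matrix $\mathbf Y(x)$ is uniform at any other $x\in\F$, so it is singular with probability at most $N/q$. A union bound over $[d]$ and one point outside $[d]$ gives Part \textit{ii}, as $(d+1)N/q\le\eta$. This variant sends $O(n)$ times as many messages and runs in time polynomial in $n$, $L$, and $\log d$.

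\subsection{A Protocol for Individual Frequencies}
The protocol $\cP^\freq$ (Figure \ref{fig:freq}) adds two parameters to the hashing protocol of \cite{LWY22}: a number of repetitions $k$ and a participation probability $\pi\in(0,1]$. Let $B\ge2$ be a power of two. Let $\mathcal G$ be a family of maps $g:[d]\to[B]$ under which any two distinct inputs collide with probability exactly $1/B$. For example, work in the smallest binary field of size at least $\max(d,B)$, and let $g(x)$ be the first $\log_2B$ bits of $ax$ for a uniform $a$. Write $\mu_x$ for the law of $(g,g(x))$ and $\bU$ for the uniform distribution on $\mathcal G\times[B]$. Set $\lambda=nk/(2B)$.

\begin{figure}[ht]
\caption{The protocol $\cP^\freq$}\label{fig:freq}
\begin{mdframed}
\textbf{Randomizer} $\cR^\freq(x\in[d])$\textbf{:}
\begin{enumerate}
\item With probability $\pi$, send $k$ independent draws from $\mu_x$. Otherwise send $k$ independent draws from $\bU$.
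\item Send $k$ more independent draws from $\bU$.
\end{enumerate}
\textbf{Analyzer} $\cA^\freq$, on a query $x\in[d]$\textbf{:}
\begin{enumerate}
\item Let $M_x$ be the number of messages $(g,v)$ with $g(x)=v$.
\item Output $\tc_x=(M_x-4\lambda)/\big(\pi kn(1-1/B)\big)$.
\end{enumerate}
\end{mdframed}
\end{figure}

\begin{thm}\label{thm:freq}
Let $\eps\in(0,1]$ and $\eps_0=9k\sqrt{L/\lambda}$.
\begin{enumerate}[label=\roman*.]
\item If $\eps_0\le1$ and $\pi\eps_0\le\eps/4$, then $\cP^\freq$ is $(\eps/2,2\eta)$-differentially private.
\item If $n\ge324L$ and $k=1$, there are $B,\pi$ that meet the conditions of Part i and for which each fixed $x$ has $|\tc_x-c_x|=O(L/(\eps n))$ with probability at least $1-\eta$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Part \textit{i}]
Let $\mu,\mu'$ be distributions that are at most $B\cdot\bU$ pointwise. Then $\bU=\frac1{2B}\mu+\frac1{2B}\mu'+(1-\frac1B)\nu$ for some distribution $\nu$. Generate the $nk$ messages of Step 2 from this mixture, and let $A$ and $A'$ count the draws from its first two components. Each is binomial with mean $\lambda$. The shuffle of these messages with $k$ further draws from $\mu$ is a post-processing of $(A+k,A')$. The same post-processing of $(A,A'+k)$ gives the shuffle with $k$ further draws from $\mu'$.

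At a point $(a,a')$, the ratio of the probabilities of these two pairs is $\prod_{j=0}^{k-1}\frac{a-j}{a'-j}$. Let $\theta=\sqrt{3L/\lambda}$. Since $\eps_0\le1$, we have $\theta\le1/5$ and $k\le\theta\lambda$. By Chernoff bounds, $A\le(1+\theta)\lambda$ and $A'\ge(1-\theta)\lambda$ except with probability $2\eta$. In that case the ratio at $(A+k,A')$ is at most
\[
\Big(\frac{1+2\theta}{1-2\theta}\Big)^k\le e^{5\theta k}\le e^{\eps_0}.
\]

Now let one user's input change from $x$ to $x'$, and fix an event. Let $P$, $Q$, and $P_0$ be its probabilities when that user's Step 1 messages come from $\mu_x$, $\mu_{x'}$, and $\bU$ respectively. All three distributions are at most $B\cdot\bU$, and adding the other users' Step 1 messages is post-processing. Hence $P\le e^{\eps_0}\min(Q,P_0)+2\eta$. The true probabilities of the event are $P'=\pi P+(1-\pi)P_0$ and $Q'=\pi Q+(1-\pi)P_0$. Therefore
\[
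P'-Q'=\pi(P-Q)\le\pi(e^{\eps_0}-1)\min(Q,P_0)+2\eta\le2\pi\eps_0Q'+2\eta,
\]
which gives $P'\le e^{\eps/2}Q'+2\eta$.
\end{proof}

\begin{proof}[Proof of Part \textit{ii}]
A draw from $\mu_x$ always counts toward $M_x$, and any other message counts with probability $1/B$. So for all parameters, $\tc_x$ is unbiased and
\begin{equation}\label{eq:error}
|\tc_x-c_x|\le\frac{2\,|M_x-\E M_x|}{\pi kn}.
\end{equation}
When $\pi=1$, the variable $M_x-kn_x$ is binomial with mean at most $4\lambda$.

Let $\lambda^*=1296L/\eps^2$. If $n\ge4\lambda^*$, take $\pi=1$ and choose $B$ so that $\lambda^*\le\lambda<2\lambda^*$. Then $\eps_0\le\eps/4$, and with probability $1-\eta$ we have $|M_x-\E M_x|=O(\sqrt{\lambda L}+L)=O(L/\eps)$.

If $n<4\lambda^*$, take $B=2$. Then $\eps_0=18\sqrt{L/n}\in(\eps/4,1]$, and we take $\pi=\eps/(4\eps_0)$. Now $M_x$ is a sum of $2n$ independent indicators, so $|M_x-\E M_x|=O(\sqrt{nL})=O(\pi L/\eps)$ with probability $1-\eta$. In both cases \eqref{eq:error} gives the bound.
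\end{proof}

\subsection{A Protocol for Histograms}
The protocol $\cP^\hist$ (Figure \ref{fig:hist}) runs the two protocols through the same shuffler. For a target error $\alpha$, it sets
\[
p=\frac{8L}{\alpha n},\qquad\tau=L,\qquad D=\lceil6pn\rceil+L,
\]
and takes the parameters of $\cP^\freq$ from Theorem \ref{thm:freq} Part \textit{ii}.

\begin{figure}[ht]
\caption{The protocol $\cP^\hist$}\label{fig:hist}
\begin{mdframed}
\textbf{Randomizer} $\cR^\hist(x\in[d])$\textbf{:}
\begin{enumerate}
\item Set $z\gets x$ with probability $p$, and $z\gets\bot$ otherwise.
\item Independently run $\cR^\thr(z)$ and $\cR^\freq(x)$. Send every message with a bit that names its protocol.
\end{enumerate}
\textbf{Analyzer} $\cA^\hist$\textbf{:}
\begin{enumerate}
\item Run $\cA^\thr$ on the messages of the first protocol to obtain a set $H$.
\item For $x\in H$, output the estimate $\tc_x$ of $\cA^\freq$. For all other $x$, the estimate is $0$.
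\end{enumerate}
\end{mdframed}
\end{figure}

\begin{thm}[Formal version of Theorem \ref{thm:main-informal}]\label{thm:hist}
There is a constant $C$ such that the following hold for all $n,d\ge2$, all $\eps,\delta,\beta\in(0,1]$, and all $\alpha$ with $CL/(\eps n)\le\alpha\le1$.
\begin{enumerate}[label=\roman*.]
\item $\cP^\hist$ is an $(\eps,\delta)$-differentially private shuffled protocol.
\item $\cP^\hist$ has $(\alpha,\beta)$-simultaneous accuracy.
\item Each user sends $O\big(\frac{L^2}\alpha(\log d+L\log n)\big)$ messages. Three of them have $O(L(\log d+L\log n))$ bits and the rest have $O(L+\log\log d)$ bits.
\end{enumerate}
In particular, error $CL/(\eps n)$ takes $O(\eps nL(\log d+L\log n))$ messages per user.
\end{thm}

If $\log d=O(L)$, the thresholding step is not needed: $\cP^\freq$ with $\beta/d$ in place of $\beta$ gives error $O(L/(\eps n))$ with two messages, much as in \cite{LWY22}. If $d\ge2^{3L}$, the number of messages above is at most $d^{1/3}\,\mathrm{polylog}\,d$. So at every domain size, neither the error nor the message bound of \cite{BC20} is asymptotically better than ours.

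We take $C\ge324$. Then $n\ge324L$, $p\le\eps/28$, $2\le\tau\le n$, and $D\le n$, so the earlier results apply. By \eqref{eq:tail}, fewer than $D$ users keep their value, except with probability $2^{-D}\le\eta$.

\begin{proof}[Proof of Part \textit{i}]
By the last remark and Theorem \ref{thm:thr} Part \textit{i}, the transcript of $\cP^\thr$ is $4\eta$-close to $\Sim(\thr_\tau(\vec z))$, where $\vec z$ is the sampled dataset. By Lemma \ref{lem:sample}, the latter is an $(\eps/2,\eta)$-differentially private function of $\vec x$. The real transcript is therefore $(\eps/2,\delta')$-differentially private with $\delta'=\eta+4\eta(1+e^{\eps/2})\le12\eta$. Composing with Theorem \ref{thm:freq} Part \textit{i} gives $(\eps,14\eta)$-differential privacy, and $14\eta\le\delta$.
\end{proof}

\begin{proof}[Proof of Parts \textit{ii}--\textit{iii}]
Consider three events.
\begin{itemize}
\item $H$ is the set of values that occur at least $\tau$ times in $\vec z$. This fails with probability at most $4\eta$, by Theorem \ref{thm:thr} Part \textit{ii}.
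\item Every $x$ with $c_x\ge\alpha$ occurs at least $\tau$ times in $\vec z$. The sampled count of such an $x$ is binomial with mean at least $8L$, so it is below $L$ with probability at most $e^{-L}$. The event fails with probability at most $n\eta$.
\item $\cA^\freq$ has error at most $\alpha$ on each of the at most $n$ values in $\vec x$. For large enough $C$, this fails with probability at most $n\eta$, by Theorem \ref{thm:freq} Part \textit{ii}.
\end{itemize}
All three hold with probability at least $1-6n\eta\ge1-\beta$. In that case each $x\in H$ occurs in $\vec x$ and is estimated within $\alpha$, while each $x\notin H$ has $c_x<\alpha$.

Part \textit{iii} follows from Theorem \ref{thm:thr} Part \textit{iii}, since $D=O(L/\alpha)$ and $b=O(\log d+L\log n)$. The protocol $\cP^\freq$ adds two messages of $O(\log(dn))$ bits.
\end{proof}

\subsection{Applications}
Balcer and Cheu separate the local and shuffled models by way of \emph{support identification}. The users hold independent uniform samples from an unknown set of $h$ elements of $[d]$, and the analyzer must find the set with probability $99/100$. For small $\delta$, their solution uses $O(h\log h\cdot\log(1/\delta)/\eps^2)$ users and $O(d)$ messages per user.

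\begin{clm}
Support identification has an $(\eps,\delta)$-differentially private shuffled protocol with $n=O(\frac h\eps\log\frac{2h}{\eps\delta})$ users and $h\log d\cdot\mathrm{polylog}\frac{2h}{\eps\delta}$ messages per user.
\end{clm}
\begin{proof}
Run $\cP^\hist$ with $\alpha=1/(5h)$ and $\beta=1/200$, and return the values whose estimates exceed $\alpha$. The condition $n\ge5ChL/\eps$ holds for some $n$ of the stated order. By a Chernoff bound, all $h$ elements have frequency at least $1/(2h)>2\alpha$, except with probability $he^{-n/(8h)}\le1/200$. If they do and the histogram is accurate, the returned set is correct.
\end{proof}

The pointer-chasing problem behind their separation has $h=2$ and $d=2\cdot\ell!$, and non-interactive local protocols need $\Omega(\ell)$ users for it (see \cite{BC20}). For fixed $\eps$ and $\delta$, their shuffled protocol has a constant number of users, each of whom sends on the order of $\ell!$ messages. Ours has a constant number of users who each send $O(\ell\log\ell)$ messages. With the determinant analyzer, it also runs in time polynomial in $\ell$.

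\section{The Cost of Few Messages}\label{sec:lower}
We now bound from below the number of messages in any accurate protocol.

\begin{thm}[Formal version of Theorem \ref{thm:lower-informal}]\label{thm:lower}
Let $T\in[n]$, $d\ge4n^2$, $\eps\le1$, and $\delta\le1/(4T)$. Suppose that an $(\eps,\delta)$-differentially private shuffled protocol has $(\alpha,1/2)$-simultaneous accuracy for some $\alpha<T/(2n)$, and that on every input its randomizer sends at most $m$ messages in expectation. Then
\[
m\ln(T+1)\ge\frac{\ln d}{16\,T}-3 .
\]
\end{thm}

We need a standard bound on the information in a private output.

\begin{clm}\label{clm:info}
Let $X$ be uniform on a set of size $K$, and let $V$ have law $P_x$ given $X=x$. Suppose that $P_x(S)\le e^\eps P_{x'}(S)+\delta$ for all $x,x',S$, where $\delta\le1/2$. Then $I(X;V)\le\eps+2\delta+\delta\ln K$.
\end{clm}
\begin{proof}
Fix $x_0$. The measure $\min(P_x,e^\eps P_{x_0})$ has mass at least $1-\delta$. So we can write $P_x=(1-\delta)G_x+\delta G'_x$ for distributions $G_x,G'_x$ with $G_x\le e^\eps P_{x_0}/(1-\delta)$. The choice of component is independent of $X$, so conditioning on it cannot decrease the mutual information. Given the first component, the information is at most $\max_x\mathrm{KL}(G_x\|P_{x_0})\le\eps+2\delta$. Given the second, it is at most $\ln K$.
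\end{proof}

The proof of the theorem divides the users into $T$ layers. If all layers have the same data, accuracy forces each layer's messages to be informative. If the layers have independent data, privacy forces their union to be uninformative. The difference is at most the entropy of assigning the messages to layers.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $r=\lfloor n/T\rfloor\ge n/(2T)$. Choose $r$ disjoint blocks of $[d-1]$, each of size $K=\lfloor(d-1)/r\rfloor$. Since $d\ge4n^2$, we have $K\ge\sqrt d$. Form $T$ layers of $r$ users, and give the value $d$ to the remaining users. A \emph{random input} for a layer gives its $j$-th user an independent uniform element of the $j$-th block. Let $J$ be the mutual information between a random input and the multiset of messages that a layer sends on it. Write $S_1,\dots,S_T$ for the layers' multisets and $V$ for the transcript.

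First give all layers the same random input $\vec X$. In each block, one value has frequency $T/n$ and the others have frequency $0$. Taking the largest estimate in each block recovers $\vec X$ with probability at least $1/2$. The multisets $S_1,\dots,S_T$ are independent given $\vec X$. Fano's inequality and data processing give
\begin{equation}\label{eq:same}
\tfrac12r\ln K-\ln2\le I(\vec X;V)\le I(\vec X;S_1,\dots,S_T)\le TJ .
\end{equation}

Next give the layers independent random inputs, and let $\mathbf X$ denote all $rT$ values. Then
\[
TJ=I(\mathbf X;S_1,\dots,S_T)\le I(\mathbf X;V)+H(S_1,\dots,S_T\mid V).
\]
Each message of $V$ belongs to one of the $T$ layers or to the remaining users, so the last term is at most $\E|V|\ln(T+1)\le nm\ln(T+1)$. Expand $I(\mathbf X;V)$ by the chain rule. With the earlier rows fixed and the later rows averaged out, the map from one row to $V$ satisfies the hypothesis of Claim \ref{clm:info}. Hence
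\begin{equation}\label{eq:indep}
TJ\le rT(2+\delta\ln K)+nm\ln(T+1)\le2n+\tfrac14r\ln K+nm\ln(T+1).
\end{equation}
Together, \eqref{eq:same} and \eqref{eq:indep} give $nm\ln(T+1)+3n\ge\frac14r\ln K\ge n\ln d/(16T)$.
\end{proof}

The theorem also holds for protocols with public randomness: condition every entropy and mutual information on the public string.

\begin{coro}[Formal version of Theorem \ref{thm:few-informal}]\label{coro:few}
Fix $\gamma\in(0,1)$ and let $d$ be sufficiently large in terms of $\gamma$. Let $m\ge2$ be an integer, $\eps\le1$, $n\ge\ln d$, $\delta\le1/(4n)$, and $m^2\ln(1/\delta)/\eps^2\le(\ln d)^{1-\gamma}$. Among $(\eps,\delta)$-differentially private shuffled protocols with at most $m$ messages per user, the infimum of the $\alpha$ for which $(\alpha,1/3)$-simultaneous accuracy is possible is
\[
\Theta_\gamma\!\left(\frac{\log d}{mn\log\log d}\right).
\]
\end{coro}
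\begin{proof}
For the lower bound we may assume $\alpha<1/2$, because $n\ge\ln d$. The hypotheses give $\ln n\le(\ln d)^{1-\gamma}$, so $d\ge4n^2$. Theorem \ref{thm:lower} with $T=\lfloor2\alpha n\rfloor+1$ gives $mT\ln(T+1)=\Omega(\ln d)$. Hence $T=\Omega(\ln d/(m\ln\ln d))$. This bound tends to infinity with $d$, so it also holds for $\alpha n\ge(T-1)/2$.

For the upper bound, set $\beta=1/3$, so that $L=O(\ln(1/\delta))$. Let
\[
k=\lfloor m/2\rfloor,\qquad\lambda^*=1296k^2L/\eps^2=O\big((\ln d)^{1-\gamma}\big),\qquad t=\frac{4\ln d}{\gamma\ln\ln d}.
\]
For large $d$ we have $8e\lambda^*/t\le(\ln d)^{-\gamma/2}$. We show that error $2t/(kn)$ is attainable. If $nk<4\lambda^*$, this error exceeds $1$ and the all-zero output suffices. Otherwise run $\cP^\freq$ with $\pi=1$ and with $B$ chosen so that $\lambda^*\le\lambda<2\lambda^*$. Each user sends $2k\le m$ messages, and the protocol is private by Theorem \ref{thm:freq} Part \textit{i}. Each $M_x-kn_x$ is binomial with mean at most $8\lambda^*\le t$. By \eqref{eq:tail}, it exceeds $t$ with probability at most $(\ln d)^{-\gamma t/2}=d^{-2}$. So with probability $1-1/d$, all $x$ have $|M_x-\E M_x|\le t$, and \eqref{eq:error} gives the bound.
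\end{proof}

\subsection{A Roadblock to Removing the Dependence on $n$}\label{sec:roadblock}
For constant $\eps$ and $\delta=n^{-\Theta(1)}$, our bounds at the optimal error differ by a factor of $n\cdot\mathrm{polylog}\,n$. One might try to close this gap with a cheaper way of finding the set $H$. The thresholding half of $\cP^\hist$ reveals almost nothing about a dataset whose rows are distinct, and the same is true of any secure evaluation of $\thr_\tau$ with $\tau\ge2$. The next claim shows that this property already forces $n/\mathrm{polylog}\,n$ messages in that regime, where $T=O(\log n)$.

\begin{clm}
Let $d\ge2n$, let $T\le n/2$ be a positive integer, and let $\xi\le1/(48T^2)$. Consider a shuffled protocol in which each user always sends at most $m$ messages and the analyzer outputs a subset of $[d]$. Suppose that
\begin{enumerate}[label=\roman*.]
\item any two datasets that each have $n$ distinct rows give $\xi$-close transcripts, and
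\item each value held by at least $T$ users is output with probability at least $3/4$, and each absent value is output with probability at most $1/4$.
\end{enumerate}
Then $m\ge n/(32T^3\ln(en))$.
\end{clm}
\begin{proof}
Let $n'=n-T+1\ge n/2$. Give user $i\le n'$ the value $2i-z_i$ for independent uniform bits $z_i$, and give user $i>n'$ the value $2i$. Let $V$ be the transcript and $V'$ the multiset of messages from the first $n'$ users. Claim \ref{clm:info} with parameters $(0,\xi)$ gives $I(\vec z;V)\le3\xi n'$. We obtain $V'$ from $V$ by deleting at most $Tm$ of at most $nm$ messages, so $H(V'\mid V)\le Tm\ln(en)$. Since the bits are independent,
\[
\sum_{i\le n'}I(z_i;V')\le I(\vec z;V')\le3\xi n'+Tm\ln(en).
\]
Fix an $i$ with $I(z_i;V')\le3\xi+2Tm\ln(en)/n$. Let $Z$ be the messages of the other $n'-1$ users in $[n']$. Let $\Delta$ be the total variation distance between the multiset unions $Z\uplus\cR(2i)$ and $Z\uplus\cR(2i-1)$. Pinsker's inequality gives $I(z_i;V')\ge\Delta^2/2$.

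Now add to $Z$ the messages of $T$ users who all hold $2i$, or of $T$ users who all hold $2i-1$. Changing these users one at a time shows that the two results are $T\Delta$-close. Both are transcripts of $n$ users, and by (ii) their distance is at least $1/2$. Hence $1/(8T^2)\le3\xi+2Tm\ln(en)/n$, which gives the claim.
\end{proof}

It remains open whether a protocol that is differentially private but violates (i) can attain the central error with $\mathrm{polylog}(nd/\delta)$ messages per user.

\appendix
\section{Privacy via Splitting and Sampling}\label{apdx}

\begin{proof}[Proof of Lemma \ref{lem:ikos}]
Start with two users, whose inputs are $a$ and $c-a$. Let $z$ be uniform over the vectors in $G^{2s}$ that sum to $c$, and write $z_I=\sum_{j\in I}z_j$. Relative to the law of $z$, the shuffled list of shares has density $f(z)=|G|\Pr_I[z_I=a]$, where $I$ is a uniform $s$-element subset of $[2s]$.

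Each $z_I$ is uniform. If $I'$ is neither $I$ nor its complement, then $I\cap I'$, $I\setminus I'$, $I'\setminus I$, and the complement of $I\cup I'$ are all nonempty. The sums over the first three are then independent and uniform, so $z_I$ and $z_{I'}$ are independent. It follows that $\mathrm{Var}(f)\le2|G|/\binom{2s}s\le2|G|/2^s$. The shuffled list is therefore $\frac12\sqrt{2|G|/2^s}$-close to $z$, whatever $a$ is. So two input pairs with the same sum give $\sqrt{2|G|/2^s}$-close transcripts.

With $k$ users, we can pass from one input vector to the other in $k-1$ steps, each of which changes two inputs and preserves their sum. Mixing in the other users' shares is post-processing, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $\phi(j)=j$ for $j\ge\tau$ and $\phi(j)=0$ otherwise. Let $Z\sim\Bin(c,p)$ and $Z'\sim\Bin(c+1,p)$. Since $\Pr[Z'=j]\ge(1-p)\Pr[Z=j]$, every event $S$ satisfies
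\begin{equation}\label{eq:down}
\Pr[\phi(Z)\in S]\le e^{2p}\Pr[\phi(Z')\in S].
\end{equation}
In the other direction, $\Pr[\phi(Z')=0]\le\Pr[\phi(Z)=0]$. For $\tau\le j\le6p(c+1)$,
\[
\frac{\Pr[Z'=j]}{\Pr[Z=j]}=\frac{(1-p)(c+1)}{c+1-j}\le\frac1{1-6p}\le e^{12p}.
\]
All remaining outcomes have $Z'\ge\max(\tau,6p(c+1))$, which by \eqref{eq:tail} has probability at most $2^{-\tau}$. Thus
\begin{equation}\label{eq:up}
\Pr[\phi(Z')\in S]\le e^{12p}\Pr[\phi(Z)\in S]+2^{-\tau}.
\end{equation}
The algorithm's output amounts to $\phi$ applied to the sampled count of each value, and these counts are independent. Between neighboring datasets, one true count falls by one and another rises by one. Applying \eqref{eq:up} to the first and then \eqref{eq:down} to the second gives $(14p,2^{-\tau})$-differential privacy.
\end{proof}

\end{document}
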